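# Best response iterations for risk-neutral PDE-constrained generalized Nash equilibrium problems: a cubic convergence threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gahururu, Hintermüller and Surowiec solve two-player risk-neutral PDE-constrained games by a Krasnoselskii–Mann iteration of best responses, after a Moreau–Yosida penalization of the shared state constraint. They conjectured that its convergence is governed by the strong convexity of the costs. We determine this relation for exact responses. Let $\nu$ be the control cost and $\gamma$ the penalty parameter. The iteration converges linearly for all $\gamma$ if the players have the same observation operator, and otherwise for large $\nu$ and $\gamma\le c\nu^3$. The exponent is sharp for distributed controls, different observation weights, and any coefficient whose law has an atom: for $\gamma\ge C\nu^3$ there are convex control sets and an obstacle for which the undamped iteration cycles. If the weights are linearly independent, then for any law and any $\nu$ one fixed choice of such constraints defeats all large $\gamma$ and all relaxation parameters, although the equilibrium is unique. We also construct one-dimensional counterexamples with box constraints. The mechanism is general. In a nondegenerate $N$-player quadratic game with strategy spaces of dimension at least $N+3$, the Gauss–Seidel method terminates under every bounded closed convex shared constraint if and only if each group of mutually interacting players has a weighted potential.

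## 1 Introduction

When several agents control one physical system and its state must respect a bound, the agents play a generalized Nash equilibrium problem (GNEP) with a shared constraint. Such games were studied for deterministic PDEs in [8, 9], and for random elliptic PDEs with almost sure state constraints in [7]. The most direct way to solve them is to penalize the state constraint and let the players respond to each other in turn. This needs only a solver for a single optimal control problem.

The algorithm of [7] is a relaxed iteration of this kind. Its convergence was left open, with the conjecture that it depends, through nonexpansiveness of the response map, on the modulus of strong convexity of the costs; see [7, Remark 6 and Sect. 6]. The difficulty is that the penalty parameter $\gamma$ must tend to infinity, and the penalty couples the players with strength $\gamma$. The usual contraction argument for best responses [5] therefore needs control costs $\nu$ of order $\gamma$.

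The corresponding question for general GNEPs is much older [4]. A regularized Gauss–Seidel method converges for generalized potential games [6], and [14] examines this class and the limits of the method for polynomial games. Games in which the players observe the state differently have no evident potential. They are called non-reducible in [11], where uniqueness is proved for large control costs. It is known that best responses can fail in monotone games, for instance in bilinear ones [12], and convergent methods with proximal terms, multipliers or correction steps are available [2, 12, 15]. In the bilinear examples, the costs themselves cause the failure. Here it is caused by the shared constraint, and it occurs even when the players' costs are almost decoupled.

We establish the following results, all for exactly computed responses.

1. The iteration of [7] converges linearly, for every fixed relaxation parameter, under a condition of the form $\nu^3\gtrsim\kappa^2\gamma$ for large $\nu$ and $\gamma$. Here $\kappa$ measures the difference between the observation operators (Theorem 1).
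2. For nondegenerate quadratic games with $N$ players and strategy spaces of dimension at least $N+3$, we characterize when the Gauss–Seidel method terminates under every bounded closed convex shared constraint. Weighted potential structure within each group of mutually interacting players is necessary and sufficient (Theorem 2).
3. The cubic law is sharp for every pair of observation weights that differ on the common control region, provided the law of the coefficient has an atom (Theorem 3). This includes deterministic coefficients and the empirical measures used in computations.
4. If the weights are linearly independent on that region, no modulus of strong convexity and no relaxation rule ensures convergence for large $\gamma$. This holds for every law of the coefficient (Theorem 4).
5. In one dimension, the failure also occurs with box constraints and a suitably chosen random coefficient arbitrarily close to a constant (Theorem 5).

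In (3) and (4), the PDE and the costs are prescribed, and we choose the obstacle and finite-dimensional convex control sets. Result (2) is a converse to the potential game theory of [6]. It is related to the characterization of finite games without improvement cycles in [13], and to the use of small improvement cycles in smooth games in [3]. The new step is to show that a convex shared constraint can force best responses to follow such a cycle.

Section 2 fixes the setting, and Sect. 3 proves convergence. Section 4 treats abstract games. Section 5 realizes the obstruction with state constraints.

## 2 Problem formulation

### 2.1 Notation and standing assumptions

Let $D\subset\mathbb R^d$, $d\le3$, be a bounded domain that is a convex polyhedron or has a $C^{1,1}$ boundary. Its points are denoted by $\xi$. Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space. We regard $\mathbb C$ as a real Euclidean plane with closed unit disc $\mathbb D$, and $i$ is always the imaginary unit. Players are indexed by $j$ and $l$, and $\nabla_j$ is the gradient with respect to the strategy of player $j$.

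**Assumption 1** The coefficient $a(\cdot,\omega)$ is a random element of $C(\bar D)$, with uniform positive lower and upper bounds and a uniform Lipschitz constant. Moreover, $f\in L^\infty_{\mathbb P}(\Omega;L^2(D))$. For $j=1,2$ we have
$$B_j\in L^\infty_{\mathbb P}(\Omega;\mathcal L(L^2(D))),\quad T_j\in\mathcal L(L^2(D)),\quad u_d^j\in L^2(D),\quad \nu_j>0.$$

Let $G_a$ be the solution operator of $-\nabla\cdot(a\nabla u)=w$ with homogeneous Dirichlet conditions. It is bounded from $L^2(D)$ to $H^2(D)\cap H_0^1(D)$, uniformly over coefficients obeying the above bounds [7, Proposition 1]. For fixed $w$, the map $a\mapsto G_aw\in C(\bar D)$ is continuous in the uniform norm of $a$. This follows from the energy estimate, the $H^2$ bound and compact embedding. We set
$$u_f=G_af,\qquad Sz=S_1z_1+S_2z_2=G_a(B_1z_1+B_2z_2),$$
and view $S$ as an operator from $L^2(D)^2$ to $L^2(D\times\Omega)$.

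### 2.2 The penalized game and the fixed point iteration

Player $j$ minimizes
$$J_j(z)=\tfrac12\mathbb E\|T_j(Sz+u_f)-u_d^j\|^2+\tfrac{\nu_j}2\|z_j\|^2$$
over $z_j\in Z^j_{\rm ad}$, subject to $Sz+u_f\ge\psi$ almost everywhere and almost surely.

**Definition 1** The constraints $(Z^1_{\rm ad},Z^2_{\rm ad},\psi)$ are *admissible* if the following hold for some $\varepsilon>0$.

- The sets $Z^j_{\rm ad}\subset L^2(D)$ are nonempty, closed, bounded and convex.
- The obstacle $\psi$ is bounded, measurable, continuous in $\xi$, and at most $-\varepsilon$ on $\partial D$.
- Some $z\in Z_{\rm ad}=Z^1_{\rm ad}\times Z^2_{\rm ad}$ satisfies $Sz+u_f\ge\psi+\varepsilon$.

The obstacles constructed below are also continuous in $\omega$ whenever $a$ and $u_f$ are, as required in [7].

The Moreau–Yosida penalty and the response maps are
$$\beta(z)=\tfrac12\mathbb E\|(\psi-u_f-Sz)_+\|^2,\qquad R_j(z_l)=\operatorname*{argmin}_{z_j\in Z^j_{\rm ad}}\,(J_j+\gamma\beta)(z_j,z_l).$$
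For a fixed $\gamma$ and a fixed measure $\mathbb P$, the iteration of [7, Sect. 5.3.1] reads
$$z_1^{k+1}=(1-\lambda_k)z_1^k+\lambda_k\Phi(z_1^k),\qquad z_2^k=R_2(z_1^k),\qquad \Phi=(R_1\circ R_2)^2. \tag{2.1}$$
Here $z_1^0\in Z^1_{\rm ad}$, and we allow variable $\lambda_k\in(0,1]$.

**Definition 2** The iteration is *trapped* if there are $c>0$ and a set $\mathcal N\subset Z^1_{\rm ad}$, with nonempty interior in the relative topology, such that $\|\Phi(z_1^k)-z_1^k\|\ge c$ for all $k$, all $z_1^0\in\mathcal N$ and all choices of $(\lambda_k)$.

The map $\Phi$ is continuous and fixes the first component of every equilibrium. A trapped iteration therefore stays away from each equilibrium.

## 3 Convergence for moderate penalty parameters

Set $\nu=\min_j\nu_j$ and
$$\kappa=\tfrac12\|T_1^*T_1-T_2^*T_2\|\,\|S\|^2,\qquad L=\max_j\nu_j+\big(\max_j\|T_j\|^2+\gamma\big)\|S\|^2.$$

**Theorem 1** *Let Assumption 1 hold, let the constraints be admissible, and suppose that*
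$$16\kappa^2L\le\nu^3. \tag{3.1}$$
*Then the penalized game has a unique equilibrium $z^*$, and the iterates (2.1) satisfy*
$$\|z^k-z^*\|^2\le C\prod_{n<k}\Big(1-\frac{\lambda_n\nu}{4L}\Big),$$
*with $C$ independent of $k$ and $(\lambda_n)$.*

*Proof* Let $F=(\nabla_j(J_j+\gamma\beta))_{j=1,2}$ and
$$P_0(z)=\tfrac14\sum_j\mathbb E\|T_jSz\|^2+\sum_j\tfrac{\nu_j}2\|z_j\|^2+\gamma\beta(z).$$
The function $P_0$ is $\nu$-strongly convex and has an $L$-Lipschitz gradient. With $\Delta=\frac12(T_1^*T_1-T_2^*T_2)$, the map $F-\nabla P_0$ is affine with linear part
$$Kz=(S_1^*\Delta Sz,\,-S_2^*\Delta Sz),\qquad \|K\|\le\kappa.$$
Since $L\ge\nu$, condition (3.1) gives $\kappa\le\nu/4$. Hence $F$ is strongly monotone and Lipschitz, and there is a unique equilibrium $z^*=(x^*,y^*)$.

Add an affine function to $P_0$ to obtain $P$ with
$$F(z)=\nabla P(z)+K(z-z^*),\qquad P(z^*)=0.$$
Then $P(z)\ge\frac\nu2\|z-z^*\|^2$ on $Z_{\rm ad}$. Define the convex functions
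$$V_1(x)=\min_{y\in Z^2_{\rm ad}}P(x,y),\qquad V_2(y)=\min_{x\in Z^1_{\rm ad}}P(x,y).$$

Fix $x\in Z^1_{\rm ad}$, and put $y=R_2(x)$, $z=(x,y)$ and $r=\|z-z^*\|$. The optimality condition for $y$ gives
$$\langle\nabla_2P(z),y'-y\rangle\ge-\kappa r\|y'-y\|\qquad\forall y'\in Z^2_{\rm ad}. \tag{3.2}$$
Together with strong convexity, this yields
$$P(z)\le V_1(x)+\frac{\kappa^2r^2}{2\nu}.$$
Strong convexity also gives $0\ge P(z)+\langle\nabla P(z),z^*-z\rangle+\frac\nu2r^2$. Using (3.2) with $y'=y^*$, we find
$$\langle\nabla_1P(z),x^*-x\rangle\le-P(z)-\tfrac\nu4r^2.$$
For $t=\nu/(4L)$, it follows that
$$
\begin{aligned}
V_2(y)&\le P(x+t(x^*-x),y)\le(1-t)P(z)-\frac{t\nu}4r^2+\frac{Lt^2}2r^2\\
&\le(1-t)V_1(x)+\Big(\frac{\kappa^2}{2\nu}-\frac{\nu^2}{32L}\Big)r^2\le(1-t)V_1(x).
\end{aligned}
$$
The same estimate holds with the players exchanged, so $V_1(\Phi(x))\le(1-t)V_1(x)$. Convexity of $V_1$ now gives $V_1(z_1^{k+1})\le(1-\lambda_kt)V_1(z_1^k)$. Finally, $V_2(z_2^k)\le V_1(z_1^k)$ and $V_j(z_j)\ge\frac\nu2\|z_j-z_j^*\|^2$. □

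**Remark 1** If $T_1=T_2$, as in the experiments of [7], then $\kappa=0$ and (3.1) is no restriction. The method is then a relaxed alternating minimization, whose linear convergence in the undamped case is classical [1].

## 4 Shared constraints and improvement loops

In this section, $N\ge2$ players choose $z_j$ in real Hilbert spaces $H_j$. Their costs $J_j$ are continuous and quadratic, with
$$F_j(z):=\nabla_jJ_j(z)=\sum_lA_{jl}z_l+b_j,\qquad A_{jj}\ge\nu I,\quad\nu>0.$$
We call the game *nondegenerate* if $A=(A_{jl})$ is surjective. Every strongly monotone game is nondegenerate. The *influence graph* has an arc $l\to j$ when $A_{jl}\ne0$.

Let $C\subset\prod_jH_j$ be a shared constraint set and $z^0\in C$. The Gauss–Seidel method lets the players $1,\dots,N$ in turn minimize their own cost while keeping the profile in $C$. We write $z^k$ for the profile after $k$ sweeps. The method *terminates* if $\liminf_k\|z^{k+1}-z^k\|=0$, that is, if it passes the usual stopping test for every positive tolerance.

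**Theorem 2** *Let the game be nondegenerate and $\dim H_j\ge N+3$ for all $j$. The following are equivalent.*

*(i) The Gauss–Seidel method terminates for every nonempty closed bounded convex $C$ and every $z^0\in C$.*

*(ii) On each strongly connected component $\mathcal I$ of the influence graph there are weights $w_j>0$ with*
$$w_jA_{jl}=w_lA_{lj}^*\qquad\text{for all }j\ne l\text{ in }\mathcal I. \tag{4.1}$$

Condition (4.1) says that the players in $\mathcal I$ have a weighted potential. We divide the proof into two lemmas, both of which are used again in Sect. 5.

**Definition 3** An *improvement loop* consists of trigonometric polynomials $X_j:\mathbb R\to H_j$ and continuous affine maps $c_j:H_j\to\mathbb C$, called *clocks*, such that for all $j$ and $s$,
$$c_j(X_j(s))=e^{is},\qquad\langle F_j(X(s)),X_j'(s)\rangle<0. \tag{4.2}$$

### 4.1 Existence of improvement loops

**Lemma 1** *Under the assumptions of Theorem 2, let $\mathcal I$ be a set of players for which (4.1) has no nonzero solution $w\ge0$. Then the other players can be fixed at strategies for which the game among the players in $\mathcal I$ has an improvement loop.*

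*Proof* For $j\ne l$ in $\mathcal I$, $x\in H_j$ and $y\in H_l$, consider the vector in $\mathbb R^{\mathcal I}$ with entry $\langle A_{jl}y,x\rangle$ at $j$, entry $-\langle A_{lj}x,y\rangle$ at $l$, and zeros elsewhere. A vector $w$ is orthogonal to all of these exactly when (4.1) holds. By separation, their span contains a vector $W$ with all entries negative. Write $W$ as a sum of at most $N$ such vectors.

Starting from $\zeta=0$, for the $n$th summand add $n^{-1}x\sin ns$ to $\zeta_j(s)$ and $y\cos ns$ to $\zeta_l(s)$. Different frequencies are orthogonal, so $\langle(A\zeta)_j,\zeta_j'\rangle$ has mean $W_j/2$. Hence there are real trigonometric polynomials $h_j$ with
$$h_j'=W_j/2-\langle(A\zeta)_j,\zeta_j'\rangle.$$

The values of $\zeta_j$ span at most $N$ dimensions. Choose orthonormal vectors $p_j,e_j,e_j'$ orthogonal to them, and choose $\bar z$ with $F_j(\bar z)=p_j$ for $j\in\mathcal I$. Fix the other players at $\bar z_l$ and set
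$$X_j(s)=\bar z_j+r\zeta_j(s)+r^2h_j(s)p_j+r^3(e_j\cos s+e_j'\sin s).$$
Then $\langle F_j(X),X_j'\rangle=r^2W_j/2+O(r^3)$, which is negative for small $r>0$. The clocks are
$$c_j(x)=r^{-3}\big(\langle x-\bar z_j,e_j\rangle+i\langle x-\bar z_j,e_j'\rangle\big).\qquad\square$$

The term $r^2h_jp_j$ is the familiar lifting device of sub-Riemannian geometry. It converts a gain on average into a gain at every point.

### 4.2 A convex constraint that enforces the loop

Fix an improvement loop, and let $Z_j=\operatorname{conv}X_j(\mathbb R)$, a compact set. For small $\phi>0$ define
$$\theta=\phi^2,\qquad\rho=|e^{i\theta}-2e^{-i\phi}|,\qquad g(x,y)=|x-2e^{-i\phi}y|^2-\rho^2\quad(x,y\in\mathbb C).$$
The function $g$ is convex. We use the constraints
$$g(c_j(z_j),c_l(z_l))\le0\qquad\text{for all }j\ne l. \tag{4.3}$$
On the unit circle, they prevent any clock from running more than $\theta$ ahead of another. We say that $z_l$ is *near the loop* if $\operatorname{dist}(z_l,Z_l)\le\theta^2$ and $|c_l(z_l)|\ge\cos7\theta$.

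**Lemma 2** *Let $\phi$ be sufficiently small and fix $j$. Let the $z_l$, $l\ne j$, be near the loop, with $c_l(z_l)=r_le^{is_l}$ and with the $s_l$ differing by at most $3\theta/2$. Then there is*
$$\sigma=\min_{l\ne j}s_l+\theta+O(\phi^3)$$
*such that $\hat x=X_j(\sigma)$ satisfies all constraints (4.3) that involve player $j$.*

*Moreover, there are $l\ne j$, $t>0$ and $\Lambda\in F_j(\hat x,z_{-j})+\operatorname{range}(Dc_j^*)$, with $t+\|\Lambda\|=O(1/\phi)$, such that for all $x\in H_j$ and $v\in Z_j$,*
$$\tfrac\nu2\|x-\hat x\|^2\le J_j(x,z_{-j})-J_j(\hat x,z_{-j})+t\,g(c_j(x),c_l(z_l))+\langle\Lambda,v-x\rangle. \tag{4.4}$$
*The constants and the required smallness of $\phi$ depend only on the loop, on bounds for $A$ and $b$, and on the margin in (4.2).*

*Proof* If $r,r'=1+O(\theta^2)$ and $s-s'=O(\theta)$, then
$$
\begin{aligned}
g(re^{is},r'e^{is'})&=4\cos(\theta+\phi)-4\cos(s-s'+\phi)+O(\theta^2)\\
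&=4\phi(s-s'-\theta)+O(\phi^4).
\end{aligned}
$$
By the intermediate value theorem, $\max_{l\ne j}g(e^{i\sigma},c_l(z_l))$ has a zero $\sigma$ of the stated form. The reverse constraints hold strictly, because
$$g(c_l(z_l),e^{i\sigma})\le4\phi(3\theta/2-2\theta)+O(\phi^4)<0.$$

Next, write the point of $Z_l$ nearest to $z_l$ as $\int X_l\,d\tau$ for a probability measure $\tau$. Applying $c_l$ gives $\int(1-\cos(s-s_l))\,d\tau(s)=O(\theta^2)$. Since $\|X_l(s)-X_l(s_l)\|^2\le C(1-\cos(s-s_l))$, we obtain $z_l=X_l(\sigma)+O(\theta)$.

Consequently, $k(s)=\langle F_j(\hat x,z_{-j}),X_j(s)\rangle$ satisfies $k'(\sigma)\le-c<0$ by (4.2). This function is periodic with bounded first and second derivatives. Hence, for all $u\in\mathbb R$,
$$k(\sigma+u)-k(\sigma)\ge k'(\sigma)\sin u-C(1-\cos u). \tag{4.5}$$

Choose $l$ with $g(e^{i\sigma},c_l(z_l))=0$, and let $n$ be the gradient of $x\mapsto g(c_j(x),c_l(z_l))$ at $\hat x$. Define real numbers $\alpha_1,\alpha_2$ by
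$$\alpha_1+i\alpha_2=2r_le^{i(\sigma-s_l+\phi)}-1.$$
Then $\alpha_1\to1$ and $\alpha_2/\phi\to2$ as $\phi\to0$, and
$$\langle n,X_j(\sigma+u)-\hat x\rangle=2\alpha_1(1-\cos u)+2\alpha_2\sin u.$$
Take $t=-k'(\sigma)/(2\alpha_2)$, which is of exact order $1/\phi$, and $\Lambda=F_j(\hat x,z_{-j})+tn$. By (4.5), for small $\phi$,
$$\langle\Lambda,X_j(\sigma+u)-\hat x\rangle\ge(2t\alpha_1-C)(1-\cos u)\ge0.$$
Thus $\langle\Lambda,v-\hat x\rangle\ge0$ on $Z_j$. Strong convexity of $J_j(\cdot,z_{-j})$ and convexity of $g$ now give (4.4). □

*Proof of Theorem 2* Suppose that (ii) fails on a component $\mathcal I$. For a solution $w\ge0$ of (4.1), the conditions $w_j>0$ and $A_{jl}\ne0$ imply $w_l>0$. By strong connectivity, there is therefore no nonzero solution $w\ge0$, and Lemma 1 applies.

Define $C$ by fixing the players outside $\mathcal I$, and by imposing $z_j\in Z_j$ and (4.3) within $\mathcal I$. Start at $X(0)$, which is feasible. By (4.4) with $v=x$, every response is the point $X_j(\sigma)$ of Lemma 2. Inductively, the angles stay within $3\theta/2$ of each other, and their minimum never decreases. In each sweep, the player who starts with the smallest angle advances by an amount in $[\theta/2,3\theta]$. Hence the method does not terminate.

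Conversely, assume (ii). For a component $\mathcal I$ define
$$P_{\mathcal I}(z)=\tfrac12\sum_{j,l\in\mathcal I}w_j\langle A_{jl}z_l,z_j\rangle+\sum_{j\in\mathcal I}w_j\Big\langle b_j+\sum_{l\notin\mathcal I}A_{jl}z_l,z_j\Big\rangle.$$
Then $\nabla_jP_{\mathcal I}=w_jF_j$ for $j\in\mathcal I$. Put $\Delta_j^k=\|z_j^{k+1}-z_j^k\|$. A move of $j\in\mathcal I$ decreases $P_{\mathcal I}$ by at least $\frac{w_j\nu}2(\Delta_j^k)^2$.

Order the components so that all arcs between them point forward. On $C$, the function $P_{\mathcal I}$ is bounded and Lipschitz. Outside $\mathcal I$, it depends only on players in earlier components. Thus, for a constant $C'$,
$$\sum_{k<n}\sum_{j\in\mathcal I}(\Delta_j^k)^2\le C'+C'\sum_{k<n}\ \sum_{l\text{ earlier}}\Delta_l^k.$$
Induction over the components and the Cauchy–Schwarz inequality give $\frac1n\sum_{k<n}\sum_j\Delta_j^k\to0$. This implies (i). □

### 4.3 Relaxed and perturbed responses

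For two players, the loop survives both relaxation and small errors.

**Lemma 3** *Let $N=2$ and $\theta\le1/10$. Let $\mathcal N_1,\mathcal N_2$ be convex sets and $R_1,R_2$ maps with the following property. Whenever $j\ne l$, $z\in\mathcal N_l$ and $c_l(z)=re^{is}$ with $r\ge\cos7\theta$, we have*
$$R_j(z)\in\mathcal N_j,\qquad|c_j(R_j(z))-e^{i\sigma}|\le\theta^2\ \text{ for some }\sigma\text{ with }|\sigma-s-\theta|\le\theta/4. \tag{4.6}$$
*Then $\mathcal N=\{z\in\mathcal N_1:|c_1(z)|\ge\cos7\theta\}$ is invariant under (2.1) for all $\lambda_k\in(0,1]$, and $|c_1(\Phi(z))-c_1(z)|\ge\theta$ on $\mathcal N$.*

*Proof* Each response has a clock of modulus at least $1-\theta^2$, and advances the argument by an amount in $[\theta/2,3\theta/2]$. If $z\in\mathcal N$ and $c_1(z)=re^{is}$, then $w=e^{-is}c_1(\Phi(z))$ therefore satisfies
$$\operatorname{Re}w\ge(1-\theta^2)\cos6\theta\ge\cos7\theta,\qquad\operatorname{Im}w\ge(1-\theta^2)\sin2\theta\ge\theta.$$
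The first inequality passes to every convex combination of $r$ and $w$, which proves invariance. The second gives the lower bound. □

## 5 Failure of the iteration for PDE-constrained games

### 5.1 Main results

We return to the setting of Sect. 2 and consider distributed control and observation.

**Assumption 2** In addition to Assumption 1, $B_j$ is multiplication by the characteristic function of an open set $O_j\subset D$, and $T_j$ is multiplication by a bounded function. We write $q_j$ for the square of this function and set $O=O_1\cap O_2$.

**Theorem 3** *Let Assumption 2 hold, and let $q_1\ne q_2$ on a subset of $O$ of positive measure. For all $\nu_1,\nu_2>0$ there is $\Gamma<\infty$ with the following property. For every $\gamma\ge\Gamma$ there are admissible constraints for which the penalized game has a unique equilibrium, but $\Phi$ has a periodic orbit of period greater than one and is constant near each point of the orbit.*

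*If the law of $a$ has an atom and $\nu_1,\nu_2\ge1$, one can take $\Gamma=C\max_j\nu_j^3$, with $C$ independent of $\nu_1,\nu_2$.*

For $\nu_1=\nu_2=\nu$, let $\gamma^*(\nu)$ be the supremum of all $\bar\gamma\ge0$ such that (2.1) converges for every $\gamma\in(0,\bar\gamma]$, all admissible constraints, all starting points and every constant $\lambda\in(0,1]$. Theorems 1 and 3 give the following dichotomy.

**Corollary 1** *Let Assumption 2 hold with $O_1=O_2=D$. If $q_1=q_2$ almost everywhere, then $\gamma^*(\nu)=\infty$ for all $\nu$. Otherwise $\gamma^*(\nu)<\infty$ for all $\nu$. In the latter case, if the law of $a$ has an atom, there are $c,C>0$ such that*
$$c\nu^3\le\gamma^*(\nu)\le C\nu^3\qquad\text{for all large }\nu.$$

In Theorem 3, the constraints depend on $\gamma$ and the cycle belongs to the undamped iteration. The next result removes both restrictions.

**Theorem 4** *Let Assumption 2 hold, and let $q_1,q_2$ be linearly independent in $L^\infty(O)$. For all $\nu_1,\nu_2>0$ there are admissible constraints and $\gamma_0$ such that the following hold for every $\gamma\ge\gamma_0$.*

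*(i) The penalized game has a unique equilibrium. It is independent of $\gamma$, and the state constraint is inactive there.*

*(ii) The iteration is trapped, with $\mathcal N$ and $c$ independent of $\gamma$.*

*Moreover, the strict uniform feasible response (SUFR) condition of [7, 8] holds: for some $\varepsilon>0$, each player can answer every strategy of the other so that $Sz+u_f\ge\psi+\varepsilon$.*

**Remark 2** For a nonexpansive self-map of a bounded convex set in a Banach space, the Krasnoselskii–Mann residual with $\lambda=1/2$ tends to zero [10]. The map $\Phi$ in Theorem 4 is therefore not nonexpansive in any equivalent norm, however large $\nu_1$ and $\nu_2$ are.

### 5.2 An embedding lemma

Fix $a_0$ in the support of the law of $a$, choosing an atom if there is one. Set $\mathbf A_0v=-\nabla\cdot(a_0\nabla v)$. For a real function $h\in C_c^\infty(O)$ define
$$m_j=\tfrac12\int_Dq_j\,h\,\mathbb E[(a_0/a)^2]\,d\xi.$$
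Under the hypothesis of Theorem 3, we can choose $h$ with $m_2-m_1=2$. Under that of Theorem 4, we can choose $h$ with $(m_1,m_2)=(-1,1)$. We write
$$\mathcal T_j(w)=\tfrac12\mathbb E\|T_j(G_aw+u_f)-u_d^j\|^2$$
for the tracking terms.

**Lemma 4** *Let $E$ be a finite-dimensional Euclidean space, $\pi:E\to\mathbb C$ a linear map, and $\delta>0$. There are real numbers $\alpha_j,\alpha_j',M_0$ with the following property. For every $M\ge M_0$ and $m\in\mathbb N$, there are $\eta>0$ and disjoint balls $U_1,\dots,U_m\Subset O$ of equal volume such that, for any linear forms $\ell_1,\dots,\ell_m$ on $E\times E$ of norm at most $3$, there are linear maps $\iota_1,\iota_2:E\to L^2(O)$ satisfying:*

*(i) $\|\iota_jx\|=M|x|$;*

*(ii) $G_{a_0}(\iota_1x+\iota_2y)=-\eta\,\ell_k(x,y)$ on $U_k$;*

*(iii) for quadratic polynomials $r_j$ with $|\nabla r_j|\le\delta$ on $\{|x|,|y|\le2\}$,*
$$\mathcal T_j(\iota_1x+\iota_2y)=\alpha_j|\pi x|^2+\alpha_j'|\pi y|^2+m_j\operatorname{Im}(\pi x\,\overline{\pi y})+r_j(x,y).$$

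*Proof* We add three parts with disjoint supports. Each has the form $\mathbf A_0v$ with $v\in C_c^\infty(O)$, so that $G_{a_0}\mathbf A_0v=v$.

*Waves.* Choose a real $\tilde h\in C_c^\infty(O)$ equal to one on $\operatorname{supp}h$, and set
$$v_n=\operatorname{Re}\big((h\,\pi x+i\tilde h\,\pi y)e^{in\xi_1}\big).$$
Then $G_a\mathbf A_0v_n=(a_0/a)v_n+\varrho_n$, where $\varrho_n\in H_0^1(D)$ solves
$$\int_Da\nabla\varrho_n\cdot\nabla\varphi=-\int_Da\,v_n\nabla(a_0/a)\cdot\nabla\varphi\qquad\forall\varphi\in H_0^1(D).$$
Since $v_n\rightharpoonup0$ in $L^2(D)$, compact embedding and dominated convergence give $\varrho_n\to0$ in $L^2(D\times\Omega)$. By the Riemann–Lebesgue lemma,
$$\mathcal T_j(\mathbf A_0v_n)\to\mathcal T_j(0)+\tfrac14\int_Dq_j\,\mathbb E[(a_0/a)^2]\,|h\,\pi x+i\tilde h\,\pi y|^2\,d\xi.$$
Expanding the square gives the leading terms in (iii).

These functions are quadratic polynomials in $(x,y)$, so their gradients converge locally uniformly. Fix $n$ with gradient error at most $\delta/3$. Let $\iota_1^w x$ and $\iota_2^w y$ be the parts of $\mathbf A_0v_n$ that depend on $x$ and on $y$. Set $M_0=1+\max_j\|\iota_j^w\|$.

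*Patches.* Choose $\chi_k\in C_c^\infty(O\setminus\operatorname{supp}\tilde h)$ with disjoint supports, equal to one on balls $U_k$ of equal volume. Set
$$\iota_1^0x=\iota_1^wx-\eta\sum_k\ell_k(x,0)\mathbf A_0\chi_k,\qquad\iota_2^0y=\iota_2^wy-\eta\sum_k\ell_k(0,y)\mathbf A_0\chi_k.$$
For small $\eta$, independent of the forms, we have $\|\iota_j^0\|\le M_0$, and the additional gradient error is at most $\delta/3$. Property (ii) now holds.

*Normalization.* Take a ball $U_0\subset O$ disjoint from all previous supports, and a linear isometry $W:E\to L^2(U_0)$ with range in $\mathbf A_0C_c^\infty(U_0)$. Then
$$\iota_j=\iota_j^0+W\big(M^2I-(\iota_j^0)^*\iota_j^0\big)^{1/2}$$
satisfies (i) and (ii). The operator $G_a$ is symmetric and maps $L^2$ to $L^\infty$ with a uniform bound. Hence
$$\|G_aWx\|_{L^2}\le C\|Wx\|_{L^1}\le C|U_0|^{1/2}|x|.$$
For small $U_0$, the last gradient error is at most $\delta/3$. □

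In the next two proofs, we identify the controls $\iota_1x$ and $\iota_2y$ with $x$ and $y$.

### 5.3 Proof of Theorem 4

Apply Lemma 4 with $E=\mathbb C$, $\pi=\mathrm{id}$, $\delta=1/2$ and $(m_1,m_2)=(-1,1)$. Set $Z^j_{\rm ad}=\iota_j(\mathbb D)$. The forms will be chosen below, and the following bounds do not depend on them.

The control costs become $\frac12\nu_jM^2|\cdot|^2$. Fix $M\ge M_0$ so large that the game on $\mathbb C^2$ is strongly monotone and its unconstrained equilibrium satisfies $|x|,|y|\le1/4$.

For $X_1(s)=X_2(s)=e^{is}$, property (iii) gives $\langle F_j(X),X_j'\rangle\le-1/2$. This is an improvement loop with identity clocks and $Z_j=\mathbb D$. Fix $\phi$ so small that Lemma 2 applies, with $\theta\le1/10$ and error $O(\phi^3)$ at most $\theta/4$. The constraints (4.3) read $p\le\rho$, where
$$p(x,y)=\max\{|x-2e^{-i\phi}y|,\ |y-2e^{-i\phi}x|\}.$$

Let $\varepsilon\in(0,1)$. Choose finitely many forms $\ell_k$ of the types $\operatorname{Re}(\zeta(x-2e^{-i\phi}y))$ and $\operatorname{Re}(\zeta(y-2e^{-i\phi}x))$, with $|\zeta|=1$, such that
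$$p-\varepsilon\le\max_k\ell_k\le p\qquad\text{on }\mathbb D^2.$$
This determines $\eta$, $U_k$ and $\iota_j$.

Choose $\delta_0>0$ such that, when $\|a-a_0\|_\infty\le2\delta_0$, the states for $a$ and $a_0$ differ by at most $\eta\varepsilon$, uniformly on $\bar D$ and $Z_{\rm ad}$. Let $\chi(\xi,a)\in[0,1]$ be continuous and satisfy the following.

- It vanishes unless $\xi\in\bigcup_kU_k$ and $\|a-a_0\|_\infty\le2\delta_0$.
- It equals one when $\|a-a_0\|_\infty\le\delta_0$ and $\xi$ lies in a fixed smaller ball inside any $U_k$.

Let $C_S$ be a uniform bound for $|Sz|$ on $Z_{\rm ad}$, and put
$$\psi=u_f-\eta(\rho+2\varepsilon)-C_S(1-\chi).$$
By Lemma 4(ii), there is $\beta_0>0$ such that on $\mathbb D^2$,
$$p\le\rho\ \Rightarrow\ Sz+u_f\ge\psi+\eta\varepsilon,\qquad\quad p\ge\rho+5\varepsilon\ \Rightarrow\ \beta\ge\beta_0. \tag{5.1}$$
The second implication uses $\mathbb P(\|a-a_0\|_\infty\le\delta_0)>0$.

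Since $p(y,y)\le\rho$ on $\mathbb D$, the constraints are admissible and SUFR holds. The unconstrained equilibrium has $p\le3/4<\rho$, so it is an equilibrium for every $\gamma$. It is the only one, because adding $\gamma\nabla\beta$ preserves strong monotonicity. This proves (i).

Now let $\cos7\theta\le|y|\le1$ and $x=R_1(y)$, and let $\hat x$ be given by Lemma 2. By (5.1), $\beta(\hat x,y)=0$. Hence
$$J_1(x,y)+\gamma\beta(x,y)\le J_1(\hat x,y).$$
For all $\gamma$ above some $\gamma_0$, this forces $p(x,y)<\rho+5\varepsilon$, and therefore $g(x,y)\le C\varepsilon$. Inequality (4.4) with $v=x$ gives $|x-\hat x|^2\le C\varepsilon/\phi$, with $C$ independent of $\varepsilon$.

The same argument applies to player 2. If $\varepsilon$ was chosen small enough, then $|x-\hat x|\le\theta^2$, and (4.6) holds with $\mathcal N_j=\mathbb D$. Lemma 3 proves (ii). □

### 5.4 Proof of Theorem 3

To reach the exponent three, we need a cycle that is enforced by a number of inequalities independent of its length. Each player will carry two clocks and advance them alternately. The penalty holds in place the clock that is at rest.

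*Step 1: the control sets.* Let $E=\mathbb C\times\mathbb C\times\mathbb R$, with $x=(x^{(0)},x^{(1)},x^{(2)})$ and $\pi x=(x^{(0)}+x^{(1)})/2$. Use Lemma 4 with $\delta=1/24$, $m=20$ and $m_2-m_1=2$. Choose $M\ge M_0$ so large that the game on $E^2$ is strongly monotone. The penalized game then has a unique equilibrium. For $\nu_1,\nu_2\ge1$, the quantities $M$, $\eta$ and $U_k$ can be chosen independently of $\nu_1,\nu_2$.

Put $\hat\nu=M^2\max_j\nu_j$. Let $\theta=2\pi/n$, where $n$ is the smallest even integer such that
$$\theta\le\min\{\theta_0,\ 1/(32\hat\nu)\}.$$
Here $\theta_0$ is a small constant independent of $\nu_1,\nu_2$. Set $\zeta=e^{i\theta}$. For $k\in\mathbb Z/n\mathbb Z$ of parity $p\in\{0,1\}$, define $e_k\in E$ by
$$e_k^{(p)}=\zeta^k,\qquad e_k^{(1-p)}=\zeta^{k+1},\qquad e_k^{(2)}=(-1)^k\theta.$$
These points have equal norms, at most $2$, and mean zero. Let $Z$ be their convex hull and $Z^j_{\rm ad}=\iota_j(Z)$. The affine function
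$$d_p(x)=\tfrac12\big(\theta-(-1)^px^{(2)}\big)$$
vanishes at the $e_k$ of parity $p$ and equals $\theta$ at the others.

*Step 2: a model penalty.* For $w\in\mathbb C$ and $t\in\mathbb R$, let
$$\Pi(w,t)=\tfrac12\sum_{r=0}^3\big(\operatorname{Re}(i^rw)-t\big)_+^2.$$
Its gradient vanishes if $|w|\le t$. At $t=0$ we have $\Pi=|w|^2/2$ and $|\partial_t\Pi|\le\sqrt2|w|$.

For $0<\mu\le\theta$ and $p=0,1$, define
$$
\begin{aligned}
\Pi_{1,p}&=\Pi\big(x^{(p)}-(1+\mu)y^{(p)},\ \tfrac\mu\theta d_p(x)+3d_{1-p}(y)\big),\\
\Pi_{2,p}&=\Pi\big(y^{(p)}-(1+\mu)x^{(p)},\ \tfrac\mu\theta d_p(y)+3d_p(x)\big).
\end{aligned}
$$
With $\bar m=(m_1+m_2)/2$ and a stiffness $\mathsf L>0$, set
$$\mathcal P=\mathsf L\sum_{j,p}\Pi_{j,p}+\mathsf L\,\Pi\Big(\sqrt{|\bar m|/\mathsf L}\,\big(\pi x-i\operatorname{sgn}(\bar m)\pi y\big),\ t_0\Big).$$
For $\mathsf L\ge|\bar m|$, this has the form
$$\mathcal P=\tfrac{\mathsf L}2\sum_{k=1}^{20}(\ell_k-t_k)_+^2,$$
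with linear forms of norm at most $3$ and constants $t_k$. These are the forms to which we apply Lemma 4.

We first take $t_0=0$. The last term of $\mathcal P$ then equals
$$\tfrac12|\bar m|(|\pi x|^2+|\pi y|^2)-\bar m\operatorname{Im}(\pi x\,\overline{\pi y}).$$
Write $v$ for a player's own variable and $v'$ for the opponent's. Up to terms independent of $v$, the function $J_j+\mathcal P$ is
$$\tfrac12\nu_jM^2|v|^2+\Big[\tilde\alpha_j|\pi v|^2-\operatorname{Im}(\pi v\,\overline{\pi v'})+r_j\Big]+\mathsf L\sum_{l,p}\Pi_{l,p}, \tag{5.2}$$
with constants $\tilde\alpha_j$. The gradient of the bracket is bounded on $Z\times Z$ by a constant $C_0$ independent of $\theta,\nu_1,\nu_2$. We choose
$$C_1=8C_0+1,\qquad\mu=\frac{\theta^2}{8C_1},\qquad\mathsf L=\frac{8C_1^2}{\theta^3}.$$
Then $\mathsf L\mu=C_1/\theta$ and $\mathsf L\mu^2=\theta/8$.

*Step 3: the cycle.* We claim that player 1 answers $e_{k-1}$ with $e_k$, and that player 2 answers $e_k$ with $e_k$. For $k$ of parity $p$, the arguments of the two terms with index $p$ are as follows.

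| $(x,y)$ | modulus of $w$ | $t$ in $\Pi_{1,p}$ | $t$ in $\Pi_{2,p}$ |
|---|---|---|---|
| $(e_k,e_{k-1})$ | $\mu$ | $0$ | $\mu$ |
| $(e_k,e_k)$ | $\mu$ | $3\theta$ | $0$ |
| $(e_{k+1},e_k)$ | at most $2\theta+\mu$ | $\mu+3\theta$ | $3\theta$ |
| $(e_{k+1},e_{k+1})$ | $\mu$ | $\mu$ | $\mu+3\theta$ |

Thus, when player $j$ has just moved to $e_k$, only $\Pi_{j,p}$ has a nonzero gradient, and its arguments are $w=-\mu\zeta^k$ and $t=0$.

For $l\ne k$, put $D_l=|e_l^{(p)}-\zeta^k|$. In the direction $e_l-e_k$, the last term of (5.2) has derivative at least
$$\tfrac12\mathsf L\mu D_l^2-\sqrt2\,\mathsf L\mu^2.$$
The first term has derivative at least $-\frac12\hat\nu|e_l-e_k|^2$, since the vertices have equal norms.

Suppose that $l=k-1$. Then $|e_l-e_k|^2\le8\theta^2$, and
$$\pi(e_l-e_k)=-i\theta\,\pi e_k+O(\theta^2),\qquad\pi v'=\pi e_k+O(\theta),\qquad|\pi e_k|=1+O(\theta^2).$$
The bracket has derivative at least $\theta-3\delta\theta-O(\theta^2)$, which exceeds $\theta/2$ for small $\theta_0$. The total derivative is therefore at least
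$$\theta\big(\tfrac12-\tfrac18-\tfrac{\sqrt2}8\big)>0.$$

Suppose that $l\notin\{k-1,k\}$. Then $D_l\ge2\sin\theta\ge\theta$, and
$$|e_l-e_k|^2\le D_l^2+(D_l+2\theta)^2+4\theta^2\le14D_l^2.$$
The total derivative is at least
$$\frac{D_l^2}\theta\Big(\frac{C_1}2-\frac7{32}-4C_0-\frac{\sqrt2}8\Big)>0.$$

By convexity, the claim follows. These finitely many strict inequalities persist under small $C^1$ perturbations of $\mathcal P$ and small changes of the opponent's strategy. Hence $\Phi$ maps a neighborhood of $e_k$ to $e_{k+2}$. We use this stability to replace $t_0$ by a small positive number, after which all $t_k$ are positive.

*Step 4: realization by an obstacle.* Let $\Omega_\varepsilon=\{\|a-a_0\|_\infty\le\varepsilon\}$, with $\varepsilon=0$ if $a_0$ is an atom. Set
$$\Gamma=\frac{\mathsf L}{\eta^2|U_1|\,\mathbb P(\Omega_\varepsilon)}.$$
For $\gamma\ge\Gamma$, choose balls $U_k'\subset U_k$ with $\gamma\eta^2|U_k'|\,\mathbb P(\Omega_\varepsilon)=\mathsf L$. Define $\psi=u_f-\eta t_k$ on $U_k'\times\Omega_\varepsilon$ and $\psi=u_f-C_S$ elsewhere. Here $C_S$ exceeds all $\eta t_k$ and the supremum of $|Sz|$ over $Z_{\rm ad}$.

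In the atomic case, $\gamma\beta=\mathcal P$ on $Z\times Z$. Otherwise, their gradients differ by an amount that tends to zero as $\varepsilon\to0$, uniformly in $\gamma$. We then fix $\varepsilon>0$ small enough.

Finally, replace the characteristic functions of $U_k'\times\Omega_\varepsilon$ by continuous cutoffs in $(\xi,a)$. The resulting change in $\psi$ can be made arbitrarily small in $L^2(D\times\Omega)$, and $\nabla\beta$ is Lipschitz with respect to $\psi$ in this norm. So the cycle persists. The bound $\psi\le u_f-\eta\min_kt_k$ is preserved, and thus $z=0$ is strictly feasible.

In the atomic case, with $\nu_1,\nu_2\ge1$, we have $\Gamma\le C\theta^{-3}\le C'\max_j\nu_j^3$. □

### 5.5 Box constraints

The implementation in [7] uses pointwise bounds on the controls. The trap also occurs in that setting, where uncertainty in the diffusion coefficient can take over the role of the special control sets.

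**Theorem 5** *Let $D=(0,1)$ and $f\in L^2(D)$, and let $B_j,T_j$ be as in Assumption 2. Suppose that:*

- *$O_1,O_2$ are intervals with disjoint closures in $(0,1/2)$, and $O_1$ lies to the left of $O_2$;*
- *$q_1,q_2$ are linearly independent on $O_1$;*
- *$\min_j\nu_j>\|q_1-q_2\|_\infty/(2\pi^4)$.*

*For every $\varepsilon>0$ there is a random coefficient with finitely many smooth values and $\|a-1\|_{C^1}\le\varepsilon$ that has the following property. For each sufficiently large $\gamma$, there are admissible constraints with $Z^j_{\rm ad}=\{|z_j|\le C_{\rm box}\}$ for which the penalized game has a unique equilibrium and the iteration is trapped.*

*Proof* Let $J_j^0$ be the costs on $L^2(O_1)\times L^2(O_2)$ for $a=1$, $f=0$ and $u_d^j=0$. Here $\|S\|\le\pi^{-2}$, so the decomposition in the proof of Theorem 1 shows that this game is strongly monotone. Define
$$h_j(z_j)=\int_{O_j}\xi z_j\,d\xi,\qquad H_j=\ker h_j,$$
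and let $P_j$ be the orthogonal projection onto $H_j$.

*Step 1: a loop enforced by finitely many inequalities.* For $z_j\in H_j$, the state $G_1z_1$ vanishes to the right of $O_1$, and $G_1z_2=\xi\int z_2$ to the left of $O_2$. The mixed derivative of $J_j^0$ on $H_1\times H_2$ is therefore the rank-one form
$$\Big(\int z_2\Big)\int q_j\,\xi\,G_1z_1\,d\xi.$$
Taking $z_1=-v''$ with $v\in C_c^\infty(O_1)$ shows that the two forms are linearly independent. Lemma 1 gives an improvement loop in $H_1\times H_2$.

Fix $\phi$ as in Sect. 5.3. Fix $\tau>0$ with $4\tau\max\{1,\|Dc_1\|,\|Dc_2\|\}\le\theta^2$.

Since the mixed derivatives have rank one, $Z_j$ and all vectors $\Lambda$ from Lemma 2 lie in a finite-dimensional space $V_j\subset H_j$. Let $Q_j$ be the orthogonal projection onto $V_j$. Choose finitely many affine functions $\ell_k$ of two kinds.

- Those of the first kind express that $Q_jz_j$ lies in a polytope that contains $Z_j$ and approximates it closely.
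- Those of the second kind are $\operatorname{Re}(\zeta(c_j(z_j)-2e^{-i\phi}c_l(z_l)))-\rho$, for $j\ne l$ and $\zeta$ in a fine net of the unit circle.

Add $\frac{\mathsf L}2\sum_k(\ell_k)_+^2$ to both costs. Let $x\in H_j$ be the unconstrained response to a point $z_l$ near the loop. The terms for the opponent's polytope do not depend on $x$, and all other terms vanish at $\hat x$. Comparison with $\hat x$ shows that $J_j^0(x,z_l)\le J_j^0(\hat x,z_l)$, and that the latter inequalities are violated by at most $C\mathsf L^{-1/2}$.

In (4.4), take for $v$ the point of $Z_j$ nearest to $Q_jx$. Then $\langle\Lambda,v-x\rangle=\langle\Lambda,v-Q_jx\rangle$. For sufficiently fine approximations and large $\mathsf L$, we obtain $\|x-\hat x\|\le\tau$, uniformly in $z_l$.

By density and strong convexity, we may replace $\tau$ by $2\tau$ and assume that
$$\ell_k(z)=\int\varphi_k(z_1+z_2)+\text{const},\qquad\varphi_k\in C_c^\infty(O_1\cup O_2).$$

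*Step 2: the remaining direction.* Choose $\varphi_0\in C_c^\infty(0,1/2)$ equal to $\xi$ on $O_1$ and to $-\xi$ on $O_2$. Set
$$w_k=\xi-\delta\varphi_k,\qquad w_\pm=\xi\pm\delta\varphi_0.$$
Take $\delta\in(0,1)$ so small that each of these functions $w$ is increasing and satisfies $\|1/w'-1\|_{C^1}\le\varepsilon$. On $L^2(O_1)\times L^2(O_2)$, consider the costs $J_j^0+\mathcal P$ with
$$\mathcal P=\frac{\mathsf L}2\sum_k\Big(\ell_k-\frac{h_1+h_2}\delta\Big)_+^2+\frac{\mathsf L'}2\sum_\pm\Big(\int w_\pm(z_1+z_2)\Big)^2.$$
Up to a term independent of $z_j$, the second summand equals
$$\mathsf L'(1+\delta^2)(h_j+\vartheta h_l)^2,\qquad\vartheta=\frac{1-\delta^2}{1+\delta^2}<1.$$

Use the clocks $c_j\circ P_j$ and, for $\tau'\in(0,1]$, the convex sets
$$\mathcal N_j=\{z_j:\operatorname{dist}(P_jz_j,Z_j)\le\theta^2,\ |h_j(z_j)|\le\tau'\}.$$
Let $z_l\in\mathcal N_l$ have a clock of modulus at least $\cos7\theta$, and let $z_j$ be the response. Comparison with a bounded point satisfying $h_j=-\vartheta h_l$ gives $|h_j+\vartheta h_l|\le C/\sqrt{\mathsf L'}$.

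For its given value of $h_j$, the component $P_jz_j$ minimizes a strongly convex function on $H_j$. The gradient of this function differs from that in Step 1, with opponent $P_lz_l$, by at most $C(|h_1|+|h_2|)$. The constant is independent of $\mathsf L'$. Choosing first $\tau'$ small and then $\mathsf L'$ large, we obtain
$$\|P_jz_j-\hat x\|\le3\tau,\qquad|h_j(z_j)|\le\tfrac12(1+\vartheta)\tau'.$$
Thus (4.6) holds for these responses, and for all maps that are uniformly close enough to them.

*Step 3: realization by scenarios.* For each $w\in\{w_k,w_\pm\}$, introduce a scenario of probability $p$ with $a=1/w'$. Give the remaining probability to $a=1$. In scenario $w$, the Green function shows that
$$(Sz)(\xi)=(1-\xi)\int w\,(z_1+z_2)\qquad\text{for }\xi>1/2.$$
In this scenario, let $\psi=u_f+(1-\xi)b_w$ on an interval $I_w\subset(5/8,7/8)$. Take $\psi$ very negative everywhere else. On any prescribed bounded set of controls, we then have
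$$\gamma\beta=\sum_w\frac{\gamma p}2\int_{I_w}(1-\xi)^2d\xi\ \Big(b_w-\int w(z_1+z_2)\Big)_+^2.$$
For each $p>0$ and all large $\gamma$, the intervals can be chosen so that $\gamma p\int_{I_w}(1-\xi)^2d\xi$ equals $\mathsf L/\delta^2$ for $w=w_k$ and $\mathsf L'$ for $w=w_\pm$.

Take a ball containing $\mathcal N_1\times\mathcal N_2$ in its interior. Choose $b$ larger than $\int w_\pm(z_1+z_2)$ on this ball. Let $J_j^1$ be the costs for $a=1$ with the given $f$ and $u_d^j$. By strong monotonicity, there is $\bar z$ with
$$\nabla_jJ_j^1(\bar z)=\mathsf L'b\,(w_++w_-)|_{O_j},\qquad j=1,2.$$
Choose the numbers $b_w$ so that, in the variable $\tilde z=z-\bar z$, the terms of $\gamma\beta$ become
$$\frac{\mathsf L}2\Big(\ell_k(\tilde z)-\frac{h_1(\tilde z_1)+h_2(\tilde z_2)}\delta\Big)_+^2\qquad\text{and}\qquad\frac{\mathsf L'}2\Big(b-\int w_\pm(\tilde z_1+\tilde z_2)\Big)_+^2.$$
On the ball, the last positive parts are always active and the linear terms cancel. Hence
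$$\nabla_j(J_j^1+\gamma\beta)(\bar z+\tilde z)=\nabla_j(J_j^0+\mathcal P)(\tilde z).$$

The gradients of the true costs differ from those of $J_j^1$ by $O(p)$ on this ball. Fix $p$ so small that strong monotonicity and (4.6) persist. Make $\psi$ continuous by a sufficiently small change in $L^2$, as in Sect. 5.4. The responses lie in the interior of the ball, so they are unconstrained minimizers.

Finally, each response has the form $-\nu_j^{-1}\chi_{O_j}\mathbb E[G_av]$, with $v$ uniformly bounded in $L^2(D)$. The responses are therefore uniformly bounded in $L^\infty(D)$, and a wide box does not change them. A wide box also contains a strictly feasible point, namely a large positive constant.

Lemma 3 now applies to the restrictions of the controls to $O_j$. The invariant set contains the responses of player 1 in its relative interior. Uniqueness of the equilibrium follows from strong monotonicity. □

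## 6 Conclusions and outlook

Strong convexity does govern the algorithm of [7], but only in relation to the penalty parameter. For different observation weights, control costs of order $\gamma^{1/3}$ suffice, and under the hypotheses of Corollary 1 this order cannot be lowered. Since path-following sends $\gamma$ to infinity, no fixed control cost gives a guarantee that is valid for all admissible constraints. The obstruction is not specific to PDEs: by Theorem 2, it is present in every nondegenerate quadratic game of sufficient dimension that lacks the stated potential structure. For such games, it supports the use of methods with proximal terms or corrections, such as those in [2, 12, 15].

Several questions remain. The cubic upper bound was proved for the undamped iteration and for laws with an atom. Theorem 5 treats boxes only in one dimension and with a constructed coefficient. We do not know whether box constraints alone can produce the trap when the coefficient is prescribed and both players control the whole domain.
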